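# Age-Dependent Server Selection under a Budget: Threshold Optimization Is Undecidable and Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time generate-at-will status update system that sends each packet over one of $J$ servers with discrete phase-type service times. Akar, Cosandal and Ulukus evaluate deterministic multi-threshold policies for this system exactly, and find thresholds that minimize the age of information (AoI) under a transmission budget by exhaustive search. We show that this search cannot be improved much in the worst case.

For mean AoI, optimal thresholds are computable with two servers. With three servers, deciding whether a threshold policy beats the best single server is at least as hard as the Positivity Problem for linear recurrences. With some fixed number of servers of bounded order, it is undecidable, so no computable search range suffices.

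For bounded service times and under the exponential time hypothesis (ETH), the exponent of any exact algorithm grows linearly in $J$. Approximating the optimal mean AoI within any constant factor below $51/43$ is NP-hard, and under ETH the exponent cannot be $o(J/\log J)$. For the age violation probability, the same holds for every constant factor. All results concern stationary deterministic policies and a budget that may not be exceeded.

## I. Introduction

A remote monitor can act only on the most recent sample that it has received. The age of information (AoI) is the time since that sample was generated. In a generate-at-will system the source chooses when to sample, and waiting can reduce the AoI [2]. When servers differ in speed and cost, the source must also choose where to send each packet.

Akar, Cosandal and Ulukus [1] study this choice for discrete phase-type (DPH) service times. Their policies have $J$ thresholds. The source waits until the age reaches the first threshold, and the other thresholds assign an interval of ages to each server. A multi-regime absorbing Markov chain gives the exact AoI distribution and transmission cost of such a policy. The thresholds are then optimized under a budget by trying all values up to a cap $\tau_{\max}$. With up to three servers and $\tau_{\max}=200$, this lowers the mean AoI by as much as 19.9% relative to the best single server.

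Thus evaluation is solved in [1], while optimization is limited to a few servers and a cap chosen by hand. In this paper, we ask whether a sufficient cap can be computed, and whether the enumeration of about $\tau_{\max}^J$ policies can be avoided. Our contributions are as follows.

- For mean AoI, a sufficient cap is computable when $J\le2$. Computing one for $J=3$ would decide the Positivity Problem. For some fixed $J$, no computable cap exists, because it is undecidable whether server selection helps at all (Theorem 1).
- For bounded service times, ETH implies that the exponent $J$ of exhaustive search is optimal up to a constant factor (Theorem 2).
- For any fixed $\epsilon>0$, it is NP-hard to distinguish systems in which thresholds lower the mean AoI by 15.6% from systems in which no stationary deterministic policy lowers it by more than a fraction $\epsilon$. The age violation probability admits no polynomial-time constant-factor approximation unless P = NP. Under ETH, both approximation problems need an exponent almost linear in $J$ (Theorem 3).

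The lower bounds survive reordering or dropping servers. Except for the three-server result, they also hold when the waiting time and the server are arbitrary functions of the age at delivery.

Section II reviews related work. Sections III and IV give the preliminaries and the system model. Sections V and VI treat exact and approximate optimization, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

Earlier work on age-dependent server selection provides structural results and algorithms. Pan et al. [3] prove threshold optimality for two hybrid channels. Lee and Wang [4] obtain a water-filling structure for many channels, and Atasayar et al. [5] treat joint sampling and routing. We are not aware of a computational lower bound for the problem of [1]. Known NP-hardness results for AoI, such as [6], concern scheduling among several sources.

Randomized policies for finite constrained Markov decision processes (MDPs) can be optimized by linear programming [7], whereas optimizing stationary deterministic policies is NP-hard [8]. For finite horizons, one constraint and history-dependent deterministic policies, there is a fully polynomial approximation scheme [9]. Theorem 3 rules out such a scheme for the long-run problem of [1].

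Positivity-hardness is known for Markov chains and MDPs [10], [11]. Encoding Diophantine equations in the block lengths of a probabilistic automaton is due to Bell, Halava and Hirvensalo [12], [13], and has recently been applied to robust MDPs [14]. We use that idea, together with Turakainen's conversion of signed matrices into stochastic ones [15]. Comparing rare transitions through shortest paths of exponents is the method of Freidlin and Wentzell [16].

These reductions do not apply directly to server selection. A threshold here cannot change a service process, since it only cuts the age axis. Moreover, any server can be used at any age. Our constructions must therefore make every unintended use of a server unprofitable.

## III. Preliminaries

### A. Notation

We write $\mathbb N=\{0,1,\ldots\}$, and use bold letters for vectors and matrices. All data are rational, and $|I|$ is the bit length of an instance $I$. Constants in $O(\cdot)$ are computable and never depend on the policy.

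### B. Phase-type Distributions and Linear Recurrences

A random variable $S$ is DPH of order $M$ if it is the absorption time of a Markov chain with $M$ transient states. Its probabilities and truncated moments are rational and computable. The DPH family contains all bounded distributions on the positive integers. It is closed under finite mixtures and under $S\mapsto n_0+K(S-1)$ for positive integers $n_0,K$.

A linear recurrence sequence (LRS) is a sequence $u(x)=\boldsymbol\alpha\mathbf A^x\boldsymbol\beta$, $x\in\mathbb N$. Polynomials are examples. We call an LRS *stochastic* if $\boldsymbol\alpha$ is a probability vector and $\mathbf A$ is a stochastic matrix. The signs of $\boldsymbol\beta$ are arbitrary.

**Lemma 1.**

1. Stochastic sequences are bounded, and are closed under shifts and linear combinations.
2. If $u$ is an LRS, then $c^xu(x)$ is stochastic for all small rational $c>0$. The bound on $c$ depends only on $\mathbf A$.
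3. Let $h$ be stochastic, $\pi>0$ and $0<r<1$. For all small $\varepsilon>0$, the sequence $r^x(\pi+\varepsilon h(x))$ is proportional to $\Pr(S=x+1)$ for a DPH variable $S$ whose order does not depend on $\varepsilon$.

The proof is given in Appendix A.

### C. Problems Used in the Reductions

- **Hilbert's tenth problem.** There is an integer polynomial $U$ for which it is undecidable, given $a\in\mathbb N$, whether $U(a,y_1,\ldots,y_\nu)=0$ has an integer solution [17].
- **Positivity.** This problem asks whether all terms of a given LRS are nonnegative. A solution for order six would entail breakthroughs in Diophantine approximation [18]. Recent preprints settle recurrences without repeated roots [19], [20]. To our knowledge, the general case is open.
- **Subset Sum.** Under ETH, there is $\delta_0>0$ such that instances with $n$ numbers of $O(n)$ bits cannot be solved in time $O(2^{\delta_0n})$. This follows from sparsification [21] and the textbook reduction from 3-SAT.
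- **Binary constraint satisfaction (2-CSP).** This problem is NP-hard. Under ETH, instances on 3-regular graphs with $m$ constraints and alphabet $\Sigma$ cannot be solved in time $h(m)|\Sigma|^{o(m/\log m)}$ for any computable $h$ [22], [23, Theorem 1.4].

## IV. System Model

We use the model of [1]. Server $j$ has a DPH service time $S_j$ with pmf $p_j$ and mean $m_j$, and costs $c_j\ge0$ per packet. Service times are independent. One packet is in service at a time, without preemption. A delivery resets the age to the service time of the delivered packet, and otherwise the age grows by one per slot.

A *stationary deterministic policy* is a pair of maps $(L,s)$. After a delivery at age $y$, the source waits until the age is $L(y)\ge y$ and then transmits on server $s(y)$. We assume that $L(y)-y$ is bounded. We consider three classes $\mathcal P_0\subseteq\mathcal P_1\subseteq\mathcal P_2$.

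- $\mathcal P_0$ consists of the policies of [1], with thresholds $\tau_1\le\tau_2<\cdots<\tau_J$. Here $L(y)=\max(y,\tau_1)$. Server 1 is used for $y\le\tau_2$, and server $j\ge2$ for $\tau_j<y\le\tau_{j+1}$, where $\tau_{J+1}=\infty$.
- $\mathcal P_1$ consists of such threshold policies on any nonempty subset of the servers, in any order.
- $\mathcal P_2$ consists of all stationary deterministic policies.

The servers of successive packets form a Markov chain. If it has several closed classes, we treat each class as a separate policy. Our lower bounds hold for every class, and the good policies that we construct have only one.

Let $\boldsymbol\kappa$ be the stationary distribution of this chain. The age $Y$ at a delivery has pmf $\mu=\sum_j\kappa_jp_j$, and $\kappa_j=\Pr(s(Y)=j)$. Write $L=L(Y)$, and let $S'$ be the next service time, which also has pmf $\mu$. The mean time between deliveries is $\mathbb E[L-Y+S']=\mathbb E[L]$. For an age penalty $f$, the long-run AoI and transmission costs are therefore

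$$C_A=\frac{\mathbb E\big[\sum_{n=Y}^{L+S'-1}f(n)\big]}{\mathbb E[L]},\qquad C_T=\frac{\sum_j\kappa_jc_j}{\mathbb E[L]}.\tag{1}$$

Unless stated otherwise, $f(n)=n$. Summing the series and using that $S'$ and $Y$ have the same law gives

$$C_A=\frac{\mathbb E[L^2/2+Lm_{s(Y)}]}{\mathbb E[L]}-\frac12.\tag{2}$$

A policy is *feasible* if $C_T\le b$, for a given budget $b>0$. Let $A_1$ be the least AoI cost of a feasible single-server threshold policy. We say that *selection helps in* $\mathcal P_i$ if some feasible policy in $\mathcal P_i$ has $C_A<A_1$.

## V. Exact Optimization

We first consider the range of the search.

**Theorem 1.** Consider the mean AoI with DPH service times.

(a) If $J\le2$, an optimal feasible policy in $\mathcal P_1$ exists and can be computed.

(b) For $J=3$, the complement of the Positivity Problem reduces to deciding whether selection helps in $\mathcal P_0$, and likewise in $\mathcal P_1$.

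(c) There are constants $J_0,M_0$ such that, for $J_0$ servers of order at most $M_0$, it is undecidable whether selection helps. This holds in each of $\mathcal P_0,\mathcal P_1,\mathcal P_2$.

Suppose that a computable cap $\tau_{\max}(I)$ covered an improving threshold policy whenever one exists. A finite search would then decide whether selection helps. Hence no such cap exists for $J_0$ servers, and one for three servers would decide Positivity.

When service times are bounded and their pmfs are given as tables, thresholds beyond the support add nothing but single-server policies. Exhaustive search then takes time $|I|^{J+O(1)}$ for fixed $J$.

**Theorem 2.** Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $J$, no algorithm decides in time $O(|I|^{cJ})$ whether selection helps for $J$ servers with bounded service times. This holds in each of $\mathcal P_0,\mathcal P_1,\mathcal P_2$.

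The hard instances for both theorems use servers that are almost uniform on $\{1,2,3\}$. The next lemma reduces the two costs of such servers to two linear forms in $\boldsymbol\kappa$.

**Lemma 2.** Fix rationals $w_j,v_j$, and masses $p_j(n)\ge0$ for $n\ge4$ with $\sum_{n\ge4}n^2p_j(n)=O(\varepsilon)$. Choose $p_j(1),p_j(2),p_j(3)$ so that $p_j$ has total mass 1, mean 2 and second moment $14/3-\varepsilon v_j$. Set

$$\gamma=\frac1{1+\max_j|w_j|},\qquad c_j=1+\gamma w_j,\qquad b=\frac12,$$

and let $W=\sum_j\kappa_jw_j$ and $V=\sum_j\kappa_jv_j$. For small $\varepsilon>0$, we have $p_j(n)=1/3+O(\varepsilon)$ for $n\le3$, and:

1. A feasible policy in $\mathcal P_2$ with $C_A<8/3$ has $V>2\max(W,0)$.
2. A policy that never waits has $C_A=8/3-\varepsilon V/4$, and is feasible if $W\le0$.

We use the tails of these servers to multiply matrices. Let $\mathbf G_1(x),\ldots,\mathbf G_k(x)$ be $d\times d$ matrices whose entries are stochastic sequences. For a row vector $\mathbf u$ and a column vector $\mathbf z$, define

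$$F(x_1,\ldots,x_k)=\mathbf u\,\mathbf G_1(x_1)\cdots\mathbf G_k(x_k)\,\mathbf z.$$

**Proposition 1.** One can compute $J=k(d+3)+1$ DPH servers, with orders independent of $\mathbf z$, such that $b=1/2$, $A_1=8/3$, and:

1. If $F>0$ at some point with $x_1<\cdots<x_k$, then selection helps in $\mathcal P_0$.
2. If $F\le0$ everywhere, then selection does not help in $\mathcal P_2$.

The same holds with bounded service times if the $\mathbf G_t$ are arbitrary tables on $\{0,\ldots,X-1\}$. For fixed $k$ and $d$, that construction takes polynomial time, of degree independent of $k$ and $d$.

Lemma 2 is proved in Appendix A, Proposition 1 in Appendix B, and Theorems 1 and 2 in Appendix C.

## VI. Approximate Optimization

The gains in Section V are extremely small. We now show that large gains are also hard to find.

**Theorem 3.** Fix $\epsilon>0$ and $R>1$. Consider bounded service times given as tables, and costs $c_j\in\{0,1\}$.

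(a) For the mean AoI, it is NP-hard to distinguish the following cases:

- some feasible policy in $\mathcal P_0$ has $C_A\le(43/51+\epsilon)A_1$;
- every feasible policy in $\mathcal P_2$ has $C_A\ge(1-\epsilon)A_1$.

(b) For the violation probability of an age limit given in the input, and a given $C>0$, it is NP-hard to distinguish the following cases:

- some feasible policy in $\mathcal P_0$ has $C_A\le C$;
- every feasible policy in $\mathcal P_2$ has $C_A\ge RC$.

Under ETH, neither problem can be solved in time $h(J)|I|^{o(J/\log J)}$ for any computable $h$.

The following example explains the ratio $51/43\approx1.186$. Take a fast server with service time 1 and cost 1, and a free slow server with service time $T$. Let $b=4/(17T)$. Equation (2) gives the following values as $T\to\infty$.

| Use of the servers | $C_A/T$ |
|---|---|
| Slow only | $3/2$ |
| Fast only, with enough waiting | $17/8$ |
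| Strict alternation, with the best feasible waiting | $409/272\approx1.504$ |
| A fraction $4/17$ of the packets fast, with $L\approx T$ | $43/34\approx1.265$ |

Only the last row improves on the slow server. A stationary deterministic policy has no coin, so it must obtain this mixture from the randomness of the service times. The next lemma makes that possible exactly when a 2-CSP instance is satisfiable. Let $\kappa_{\rm f}$ denote the fraction of packets sent on fast servers.

**Lemma 3.** Take a 2-CSP instance with $n$ variables and $m$ constraints. There is a polynomially bounded $T_0\ge10$ with the following property. For integers $T\ge T_0$ and $1\le a<T$, and rationals $\theta\in(0,1)$ and $\delta\in(0,1/10]$, one can construct $J=6n+2m+3$ servers of two kinds.

- *Fast* servers have cost 1, $S\in\{a,T\}$ and $\Pr(S=T)\le\delta$.
- *Slow* servers have cost 0, $T\le S\le2T-2$ and $\Pr(S>T)\le\delta$. At least one has $S=T$ surely.

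The construction takes time polynomial in the instance size, $T$, and the bit lengths of $\theta$ and $\delta$. Moreover:

1. If the instance is satisfiable, there are thresholds $T-1=\tau_2<\cdots<\tau_J$ that give $\theta-2\delta\le\kappa_{\rm f}\le\theta$ for every $\tau_1\le T-1$.
2. Otherwise, every policy in $\mathcal P_2$ with $s(T)$ slow has $\kappa_{\rm f}\le\delta$ or $\kappa_{\rm f}\ge1-\delta$.

Lemma 3 is proved in Appendix D, and Theorem 3 in Appendix E.

## VII. Conclusions

We have shown that the exact analysis of [1] cannot be turned into a general optimization algorithm for deterministic thresholds under a budget. The search range is not computable. For bounded service times and under ETH, the search exponent is optimal up to a constant factor, and up to a logarithmic factor when a small constant approximation ratio is allowed.

These are worst-case results. The constant $J_0$ is not optimized, and the instances of Theorem 3 contain exponentially small probabilities. Policies that use randomization or additional memory are not covered. It remains open to find the least $J$ for which undecidability holds, the best approximation ratio for mean AoI, and the complexity of approximation when all nonzero probabilities are at least inverse polynomial.

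## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** A stochastic sequence is bounded by $\|\boldsymbol\beta\|_\infty$. A shift replaces $\boldsymbol\alpha$ by $\boldsymbol\alpha\mathbf A$. A linear combination uses a block diagonal matrix, averaged initial vectors and rescaled terminal vectors.

For part 2, split $\boldsymbol\alpha$ and $\mathbf A$ into positive and negative parts. Then

$$u(x)=(\boldsymbol\alpha^+,\boldsymbol\alpha^-)\begin{pmatrix}\mathbf A^+&\mathbf A^-\\\mathbf A^-&\mathbf A^+\end{pmatrix}^{x}\begin{pmatrix}\boldsymbol\beta\\-\boldsymbol\beta\end{pmatrix}.$$

For small $c$, the middle matrix times $c$ is substochastic. Complete it with an absorbing state of initial weight 1 and terminal value 0. Then normalize the initial vector and rescale the terminal vector.

For part 3, write $\pi+\varepsilon h(x)=\boldsymbol\alpha\mathbf A^x\boldsymbol\beta'$, where $\boldsymbol\beta'=\pi\mathbf 1+\varepsilon\boldsymbol\beta>0$. Put $\boldsymbol\nu=(\mathbf I-r\mathbf A)^{-1}\boldsymbol\beta'>0$. Take initial probabilities $\alpha_i\nu_i/(\boldsymbol\alpha\boldsymbol\nu)$, transition probabilities $rA_{il}\nu_l/\nu_i$, and absorption probabilities $\beta'_i/\nu_i$. This chain is absorbed at time $x+1$ with probability $\boldsymbol\alpha(r\mathbf A)^x\boldsymbol\beta'/(\boldsymbol\alpha\boldsymbol\nu)$. ∎

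**Lemma 2.** The three moment equations form an invertible Vandermonde system, whose solution at $\varepsilon=0$ is uniform. Let $\omega=\mathbb E[L-Y]\ge0$. By (1) and (2),

$$C_T=\frac{1+\gamma W}{2+\omega},\qquad C_A=\frac32+\frac{\mathbb E[L^2]}{2(2+\omega)}.$$

Since $\mathbb E[Y^2]=14/3-\varepsilon V$, part 2 follows.

Feasibility means $\omega\ge2\gamma W$. Also $L+Y\ge3$ whenever $L>Y$, so $\mathbb E[L^2]\ge14/3-\varepsilon V+3\omega$. If $C_A<8/3$, then $\mathbb E[L^2]<\frac73(2+\omega)$. Hence

$$\varepsilon V>\tfrac23\omega\ge\tfrac43\gamma\max(W,0).$$

Taking $\varepsilon\le2\gamma/3$ proves part 1. ∎

## Appendix B: Proof of Proposition 1

Put $D=d+2$ and $K=kD$. Split $\{1,\ldots,K\}$ into consecutive groups $B_1,\ldots,B_k$ of size $D$. There is one server of each type $1,\ldots,K$, and there are $k+1$ identical servers of type 0, with $w_0=v_0=0$. We index $s$ and $\boldsymbol\kappa$ by types.

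**Step 1: weights that detect misplaced servers.** Let $\lambda_q=D^t$ for the first $D-1$ elements of $B_t$, and $\lambda_q=-(D-1)D^t$ for the last. For an integer $Z\ge2$, set

$$\pi_q=Z^{2^q},\qquad w_q=\lambda_q/\pi_q.$$

A *pattern* is a map $\sigma:\{1,\ldots,K\}\to\{0,\ldots,K\}$, and its weight is $\sum_q\pi_qw_{\sigma(q)}$. Call $\sigma$ *legal* if, on each group, it is either the identity or identically zero.

The weight of an illegal pattern is a nonzero Laurent polynomial in $Z$. Indeed, each $q$ with $\sigma(q)\notin\{0,q\}$ contributes a nonzero multiple of $Z^{2^q-2^{\sigma(q)}}$, and these exponents are nonzero and distinct. If there is no such $q$, the weight is $\sum_tD^te_t$ with integers $|e_t|<D$. Here $e_t=0$ only if $\sigma$ is the identity or zero on all of $B_t$. So some $e_t$ is nonzero, and hence so is the sum.

Similarly, $w_{q_1}+w_{q_2}+w_{q_3}$ is a nonzero Laurent polynomial unless $q_1=q_2=q_3=0$. Fix $Z$ that is a root of none of these finitely many polynomials, and let $g>0$ be the least of their absolute values at $Z$. Put $\Pi=K(1+\max_q\pi_q)$, and fix $r\in(0,1/2]$ with $2r\Pi\max_q|w_q|\le g/4$.

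**Step 2: the servers.** Restrict $\pi$ and $w$ to $B_t$ to obtain a row vector $\boldsymbol\pi^t$ and a column vector $\mathbf w^t$. Then $\boldsymbol\pi^t\mathbf w^t=0$. Extend $\boldsymbol\pi^t$ to a basis of the $(d+1)$-dimensional space orthogonal to $\mathbf w^t$, and let the new vectors be the rows of $\mathbf E_t$. By linear independence, there is a $D\times d$ matrix $\mathbf R_t$ such that

$$\mathbf E_t\mathbf w^t=\mathbf 0,\qquad\boldsymbol\pi^t\mathbf R_t=\mathbf 0,\qquad\mathbf E_t\mathbf R_t=\mathbf I.\tag{3}$$

For $j\in B_t$, let $\mathbf R_t[j]$ be the corresponding row of $\mathbf R_t$.

For each type $j$, define a row vector $\mathbf h_j(x)$ of length $K$ as follows. Its block $B_1$ is $\mathbf u\mathbf G_1(x)\mathbf E_1$. If $j\in B_t$ with $t<k$, its block $B_{t+1}$ is $\mathbf R_t[j]\mathbf G_{t+1}(x)\mathbf E_{t+1}$. All other blocks are zero. Set

$$p_j(3+Kx+q)=\varepsilon r^x\big(\pi_q+\varepsilon h_{j,q}(x)\big),\qquad x\in\mathbb N,\quad1\le q\le K.$$

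We call these $K$ ages *level* $x$. Let $v_j=w_j+\eta\mathbf R_k[j]\mathbf z$ for $j\in B_k$, and $v_j=w_j$ otherwise. Complete the instance by Lemma 2.

We will choose $\eta>0$ small, and then $\varepsilon$ small. In particular, $\varepsilon\le1$ and $\varepsilon|h_{j,q}|\le1$, so level $x$ has mass at most $\varepsilon r^x\Pi$. By Lemma 1, the servers are DPH, with orders independent of $\mathbf z$.

Fix a policy. Let $\boldsymbol\kappa^t$ be the restriction of $\boldsymbol\kappa$ to $B_t$. Define $\boldsymbol\phi_0=\mathbf u$ and $\boldsymbol\phi_t=\boldsymbol\kappa^t\mathbf R_t$. Then $V=W+\eta\boldsymbol\phi_k\mathbf z$. By Lemma 2, a feasible policy with $C_A<8/3$ must satisfy

$$\eta\boldsymbol\phi_k\mathbf z>|W|.\tag{4}$$

The restriction of $\mu$ to block $B_t$ of level $x$ is

$$\boldsymbol\mu^t(x)=\varepsilon r^x\big(\boldsymbol\pi^t+\varepsilon\boldsymbol\phi_{t-1}\mathbf G_t(x)\mathbf E_t\big).$$

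By (3),

$$\boldsymbol\mu^t(x)\mathbf w^t=0,\qquad\boldsymbol\mu^t(x)\mathbf R_t=\varepsilon^2r^x\boldsymbol\phi_{t-1}\mathbf G_t(x).\tag{5}$$

Finally, $W=\sum_n\mu(n)w_{s(n)}$, and the policy induces the pattern $q\mapsto s(3+Kx+q)$ at level $x$. By (5), a level with a legal pattern contributes exactly zero to $W$.

**Step 3: proof of part 2.** Below, $C_0$ is a sufficiently large constant independent of $\varepsilon$, $\eta$ and the policy. We take $\eta\le g/(4C_0)$.

Suppose first that $s(n)\ne0$ for some $n\le3$. Then $|W|\ge g/3-O(\varepsilon)\ge g/4$, while $|\boldsymbol\phi_k\mathbf z|\le C_0$. So (4) fails, whatever $F$ is. A policy using only type 0 also violates (4), and attains $8/3$ if it never waits. This proves $A_1=8/3$.

Now suppose that $s(1)=s(2)=s(3)=0$. Let $x^*$ be the first level with an illegal pattern, and put $\xi=\varepsilon r^{x^*}$. If there is none, put $x^*=\infty$ and $\xi=0$. Level $x^*$ contributes at least $\xi(g-O(\varepsilon))$ to $W$ in absolute value. All later levels together contribute at most $g\xi/4$ in absolute value. Thus

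$$|W|\ge g\xi/2.\tag{6}$$

Let $\mathcal X_t$ be the set of levels $x<x^*$ whose pattern is the identity on $B_t$. The levels from $x^*$ onward have total mass at most $2\Pi\xi$. Hence

$$\boldsymbol\kappa^t=\sum_{x\in\mathcal X_t}\boldsymbol\mu^t(x)+\mathbf e_t,\qquad\|\mathbf e_t\|_1\le2\Pi\xi.$$

By (5),

$$\boldsymbol\phi_t=\boldsymbol\phi_{t-1}\bar{\mathbf G}_t+\mathbf e_t\mathbf R_t,\qquad\bar{\mathbf G}_t=\varepsilon^2\sum_{x\in\mathcal X_t}r^x\mathbf G_t(x).\tag{7}$$

The matrices $\bar{\mathbf G}_t$ are uniformly bounded. Iterating (7) gives

$$\boldsymbol\phi_k\mathbf z\le\mathbf u\bar{\mathbf G}_1\cdots\bar{\mathbf G}_k\mathbf z+C_0\xi.$$

The first term on the right is a nonnegative combination of values of $F$. If $F\le0$, then $\eta\boldsymbol\phi_k\mathbf z\le g\xi/4\le|W|$ by (6), so (4) fails.

**Step 4: proof of part 1.** List the servers in the order $0,B_1,0,B_2,\ldots,0,B_k,0$. Take $\tau_1=1$, and give server $q\in B_t$ the single age $3+Kx_t+q$. The type-0 servers fill the remaining intervals, which are nonempty because $x_1<\cdots<x_k$.

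This policy lies in $\mathcal P_0$, and all its patterns are legal. Therefore $W=0$, and (7) gives

$$V=\eta\,\varepsilon^{2k}r^{x_1+\cdots+x_k}F(x_1,\ldots,x_k)>0.$$

By Lemma 2, the policy is feasible and has $C_A<8/3$.

For tables, keep only the levels $x<X$. The proof is unchanged. For fixed $k$ and $d$, the constants of Step 1 are fixed, $r^x$ has $O(X)$ bits, and $\eta$ and $\varepsilon$ need a number of bits linear in that of the table entries, $\mathbf u$ and $\mathbf z$. ∎

## Appendix C: Proofs of Theorems 1 and 2

**Theorem 1(a).** A single server is feasible for large $\tau_1$, and (2) gives $C_A\ge\tau_1/2$. Thus only a computable finite range of $\tau_1$ matters. This settles the single-server policies.

For two servers, fix $\tau_1$ and the order. Put $L_i=\max(S_i,\tau_1)$ and $\ell_i=\mathbb E[L_i]$. Let $A$ be the mean AoI of server 1 alone with threshold $\tau_1$. Once $\tau=\tau_2$ is at least $\tau_1$ and both DPH orders, we have $\Pr(S_2\le\tau)>0$ and

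$$\kappa_2=\frac{\Pr(S_1>\tau)}{\Pr(S_1>\tau)+\Pr(S_2\le\tau)}.$$

If $S_1$ is bounded, it is bounded by its order, and these policies use server 1 alone. Otherwise $\kappa_2$ is positive and decreases to zero.

Let $H=\mathbb E[L_2^2/2+(m_1-A-1/2)L_2]$. The same expression with $L_1$ in place of $L_2$ is zero. Since $\kappa_2=\Pr(Y>\tau)$, equations (1) and (2) give

$$\begin{aligned}(C_T-b)\,\mathbb E[L]&=\kappa_1(c_1-b\ell_1)+\kappa_2(c_2-b\ell_2),\\(C_A-A)\,\mathbb E[L]&=\mathbb E\big[(H+(m_2-m_1)Y)\mathbb 1\{Y>\tau\}\big].\end{aligned}$$

Both right sides have constant sign from some computable $\tau^*$ onward.

If the policies with $\tau\ge\tau^*$ are infeasible, discard them. If they are feasible, then so is server 1 alone, by taking the limit. We may then discard them if they have $C_A\ge A$. In the remaining case, use

$$|C_A-A|\le\sum_{i=1}^2\mathbb E\big[(|H|+|m_2-m_1|S_i)\mathbb 1\{S_i>\tau\}\big].$$

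This computable bound decreases to zero. Stop the search once it is below the improvement achieved at $\tau^*$. ∎

**Theorem 1(b).** Given $u(x)=\boldsymbol\alpha\mathbf A^x\boldsymbol\beta$, we build an instance in which selection helps exactly when some $u(x)$ is positive. Applying this to $-u$ gives the reduction.

For small $c>0$, the sequence $h(x)=\boldsymbol\alpha(c\mathbf A)^x(c\mathbf A-\mathbf I)^{-1}\boldsymbol\beta$ is stochastic, and $h(x+1)-h(x)=c^xu(x)$. Give all three servers the tail

$$\Pr(S>3+x)=\varepsilon5^{-x}\big(1+\varepsilon h(x)\big),\qquad x\in\mathbb N.$$

Then $p_j(4+x)=\varepsilon5^{-x}\big(4/5+\varepsilon(h(x)-h(x+1)/5)\big)$, so Lemma 1 applies. Complete the instance by Lemma 2 with

$$(w_1,w_2,w_3)=(0,-\tfrac13,1),\qquad(v_1,v_2,v_3)=(0,-\tfrac14,1).$$

A feasible policy with $C_A<8/3$ has $V>0$ and $V>2W$, that is,

$$\tfrac14\kappa_2<\kappa_3<\tfrac5{12}\kappa_2.\tag{8}$$

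No single-server policy satisfies (8), and server 1 attains $8/3$. So $A_1=8/3$.

In $\mathcal P_1$, each server receives an interval of delivery ages. Its mass is $1/3$, $2/3$ or $1$, up to $O(\varepsilon)$, if it meets $\{1,2,3\}$. Otherwise its mass is $O(\varepsilon)$. Thus (8) forces the intervals of servers 2 and 3 to be nonempty and to avoid $\{1,2,3\}$.

These intervals are therefore $(3+x,3+x+i]$ and $(3+x+i,\infty)$ in some order, with $x\ge0$ and $i\ge1$. The mass of the second divided by that of the first is $(1+O(\varepsilon))/(5^i-1)$, uniformly in $x$ and $i$. By (8), $i=1$ and server 3 comes last. In that case

$$V=\frac{5\Pr(S>4+x)-\Pr(S>3+x)}4=\frac{\varepsilon^25^{-x}c^x}4\,u(x),$$

so $u(x)>0$.

Conversely, if $u(x)>0$, the thresholds $(1,3+x,4+x)$ give $V>0$. They also give $W<0$, since $\kappa_3/\kappa_2=1/4+O(\varepsilon)$. By Lemma 2, selection helps in $\mathcal P_0$. ∎

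**Theorem 1(c).** Take $U$ from Section III-C, put $k=\nu+1$, and define

$$F_a(x_1,\ldots,x_k)=1-U(a,\,x_2-2x_1,\ldots,x_k-kx_1)^2.$$

If $U(a,\cdot)$ has no integer zero, then $F_a\le0$ on $\mathbb N^k$. If it has a zero $(y_1,\ldots,y_\nu)$, take $x_1$ large and $x_t=tx_1+y_{t-1}$ for $t\ge2$. This gives $x_1<\cdots<x_k$ and $F_a=1$.

Expand $F_a=\sum_{i=1}^dz_i(a)\prod_tx_t^{e_{i,t}}$ over a list of monomials that does not depend on $a$. Let $\mathbf u$ be the all-ones vector, and let

$$\mathbf G_t(x)=c^x\operatorname{diag}(x^{e_{1,t}},\ldots,x^{e_{d,t}}),$$

with $c$ as in Lemma 1. Then $F=c^{x_1+\cdots+x_k}F_a$, and only $\mathbf z$ depends on $a$. Proposition 1 completes the proof. ∎

**Theorem 2.** Take a Subset Sum instance with $n$ integers and target $\sigma$. Split the integers into $k=\lfloor(J-1)/6\rfloor$ groups, each of size at most $\lceil n/k\rceil$, and put $N=2^{\lceil n/k\rceil}$. List the subset sums of group $t$ as $a_t(x)$ for $(t-1)N\le x<tN$, with repetitions if necessary.

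On this range set

$$\mathbf G_t(x)=\begin{pmatrix}1&a_t(x)&a_t(x)^2\\0&1&2a_t(x)\\0&0&1\end{pmatrix},$$

and set $\mathbf G_t(x)=\mathbf 0$ for all other $x<kN$. Take $\mathbf u=(1,0,0)$ and $\mathbf z=(1-\sigma^2,2\sigma,-1)^{\mathsf T}$. Then $F=1-(\sum_ta_t(x_t)-\sigma)^2$ when every $x_t$ lies in its range, and $F=0$ otherwise. So $F$ is positive somewhere exactly when the instance is solvable, and any such point has $x_1<\cdots<x_k$.

Proposition 1 gives $6k+1$ servers. Append type-0 servers to reach $J\le12k$. For fixed $J$, the construction takes time $O((Nn)^{C_1})$, where $C_1$ is an absolute constant. An $O(|I|^{cJ})$ algorithm would then solve Subset Sum in time

$$2^{\max(12c,\,1/k)\,C_1n}\,n^{O(1)}.$$

This contradicts ETH when $c$ is small and $J$ is large. ∎

## Appendix D: Proof of Lemma 3

**Step 1: a chain problem.** We are given disjoint sets of *options* $O_1,\ldots,O_k$ and a target $\Lambda$. Each $o\in O_j$ has an integer length $\ell(o)\ge1$ and integer limits $\bar\ell_i(o)\ge0$ for $i<j$. A solution is a choice of $o_j\in O_j$ for each $j$ such that

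$$\sum_{l=1}^k\ell(o_l)=\Lambda,\qquad\sum_{l=i}^j\ell(o_l)\le\bar\ell_i(o_j)\quad\text{for all }i<j.\tag{9}$$

We reduce 2-CSP over $\{1,\ldots,N\}$ to this problem, with $k=3n+m$ and polynomially bounded numbers. At first, allow lengths and limits of either sign, and take target 0. Let $\psi_j$ be the sum of the first $j$ chosen lengths. Limits not specified below equal $kN$ and are vacuous.

- Variable $v$ has steps $3v-2$, $3v-1$ and $3v$. Their options are values $x,x',x''\in\{1,\ldots,N\}$, with lengths $x$, $-2x'$ and $x''$. Option $x'$ requires $\psi_{3v-1}-\psi_{3v-3}\le-x'$. Option $x''$ requires $\psi_{3v}-\psi_{3v-3}\le0$.
- Each constraint has a step $j>3n$, with one option of length 0 for each allowed pair of values. If the option assigns $z$ to variable $v$, it requires $\psi_j-\psi_{3v-2}\le-z$ and $\psi_j-\psi_{3v-1}\le z$.

In a solution, the total length is zero and each triple of steps has nonpositive length. So $\psi_{3v}=0$ for all $v$, and $\psi_j=0$ for $j\ge3n$. The requirements then give $x\le x'$ and $2x'-x\le z\le x$, which force $z=x$. Hence the values $x$ satisfy every constraint. Conversely, a satisfying assignment gives a solution with $x=x'=x''$.

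Finally, add $2N+1$ to each length, $(j-i+1)(2N+1)$ to each limit $\bar\ell_i(o)$ with $o\in O_j$, and $k(2N+1)$ to the target. This gives an equivalent instance of (9).

**Step 2: the servers.** Let $n_0$ be the number of options, and put $T_0=\max(10,2n_0+2)$. Assign the ages $T+2,T+4,\ldots,T+2n_0$ to the options, in the order $O_1,\ldots,O_k$. Write $y(o)$ for the age of option $o$.

Put $Q=k+1$ and $e^*=Q\Lambda+k$. For $o\in O_j$ and $1\le i\le k$, define

$$e_i(o)=\begin{cases}Q(\bar\ell_i(o)+1),&i<j,\\Q\ell(o)+1,&i=j,\\Q,&i>j.\end{cases}$$

Set

$$r=\frac{\delta\theta(1-\theta)}{4(n_0+1)^{e^*+1}},\qquad\rho=(1+\delta)\frac{1-\theta}\theta\,r^{e^*}.$$

Then $n_0r\le\delta$ and $\rho\le\delta$. The servers are as follows.

- There is one slow server of each type $i=1,\ldots,k$. It has $\Pr(S=y(o))=r^{e_i(o)}$ for every option $o$, and its remaining mass is at $T$.
- There are $k+1$ slow servers of type 0, with $S=T$.
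- There are two fast servers, with $\Pr(S=T)=\rho$.

This gives $2k+3$ servers, and all probabilities have polynomial bit length.

**Step 3: the fraction of fast packets.** Fix a policy with $s(T)$ slow. If $s(a)$ is also slow, fast servers are chosen only at option ages, so $\kappa_{\rm f}\le\delta$. Assume from now on that $s(a)$ is fast.

A *route* is a sequence of options $(o_1,\ldots,o_h)$ with two properties. The servers $s(T),s(y(o_1)),\ldots,s(y(o_{h-1}))$ have slow types $i_1,\ldots,i_h\ge1$, and $s(y(o_h))$ is fast. Its *exponent* is $\sum_le_{i_l}(o_l)$.

Deliveries at age $T$ are regeneration points. The probability $P$ that a regeneration cycle reaches a fast server is the sum of $r^{\text{exponent}}$ over all routes. A cycle contains on average $P/\rho$ fast packets and $\bar n\in[1,1/(1-\delta)]$ slow packets. Therefore

$$\frac{\kappa_{\rm f}}{1-\kappa_{\rm f}}=\frac\theta{1-\theta}\cdot\frac{P}{(1+\delta)\,\bar n\,r^{e^*}}.\tag{10}$$

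A route of exponent $e$ has at most $e$ options, so there are at most $(n_0+1)^e$ such routes. The routes of exponent greater than $e^*$ thus contribute to $P$ at most

$$2\big((n_0+1)r\big)^{e^*+1}=\tfrac12\delta\theta(1-\theta)\,r^{e^*}.\tag{11}$$

**Step 4: proof of part 2.** If some route has exponent below $e^*$, then $P\ge r^{e^*-1}$. The ratio (10) is then at least $1/\delta$, so $\kappa_{\rm f}\ge1-\delta$. If no route has exponent at most $e^*$, then (10) and (11) give $\kappa_{\rm f}\le\delta$. It remains to show that a minimum exponent of exactly $e^*$ yields a solution of (9).

Take a route attaining this minimum. Its types are distinct, since a repeated type would allow us to delete a loop. Thus $h\le k$. Modulo $Q$, its exponent equals the number of indices $l$ with $o_l\in O_{i_l}$. Since $e^*\equiv k$, we have $h=k$ and $o_l\in O_{i_l}$ for every $l$.

For $l<l'$, deleting $o_l,\ldots,o_{l'-1}$ leaves a route, because the next server depends only on the age. Minimality gives

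$$e_{i_l}(o_{l'})\ge\sum_{t=l}^{l'}e_{i_t}(o_t).\tag{12}$$

If $i_l>i_{l'}$, the left side is $Q$ and the right side is larger. Hence the types increase, and $i_l=l$. Now (12) reads

$$Q\big(\bar\ell_l(o_{l'})+1\big)\ge Q\sum_{t=l}^{l'}\ell(o_t)+(l'-l+1),$$

which gives the inequalities in (9). The total length is $\Lambda$ because the exponent is $e^*$.

**Step 5: proof of part 1.** List the servers in the order

$$\text{fast},\ 1,\ 0,\ 2,\ 0,\ \ldots,\ k,\ 0,\ \text{fast},\ 0.$$

Given a solution $(o_1,\ldots,o_k)$, assign the ages below $T$ to the first fast server, and age $T$ to type 1. Assign age $y(o_j)$ to type $j+1$ for $j<k$, and age $y(o_k)$ to the second fast server. The type-0 servers fill the remaining nonempty intervals. This is a policy in $\mathcal P_0$ for every $\tau_1\le T-1$.

Routes now use only $o_1,\ldots,o_k$. Put $\Phi_j=\sum_{l\le j}e_l(o_l)$. Then

$$e_i(o_j)\ge\Phi_j-\Phi_{i-1},$$

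with equality only for $j=i$. For $j<i$, this holds because the right side is nonpositive. For $j>i$, it follows from (9) and $j-i+1<Q$.

Summing along a route shows that $(o_1,\ldots,o_k)$ has exponent $e^*$, and that every other route has a larger exponent. By (11), $r^{e^*}\le P\le(1+\delta)r^{e^*}$. The ratio (10) therefore lies between $(1-2\delta)\theta/(1-\theta)$ and $\theta/(1-\theta)$. This gives $\theta-2\delta\le\kappa_{\rm f}\le\theta$. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** Apply Lemma 3 with

$$a=1,\qquad\delta=\frac1T,\qquad b=\frac4{17T},\qquad\theta=(T-1)b.$$

The constants in $O(\cdot)$ below are absolute.

Suppose that the 2-CSP instance is satisfiable, and take $\tau_1=T-1$. Then $\mathbb E[L]\ge T-1$, so $C_T\le\theta/(T-1)=b$. Also $L<2T$ always, and $L\le T$ except with probability at most $\delta$. The mean service time is at most 2 for a fast server and at most $T+1$ for a slow one. Since $\kappa_{\rm f}=4/17-O(1/T)$, equation (2) gives

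$$C_A\le\frac{T^2(3/2-\kappa_{\rm f})+O(T)}{T-1}=\frac{43}{34}T+O(1).$$

Now consider any feasible policy in $\mathcal P_2$. Put $X=L/T$, and let $\chi$ be the indicator that $s(Y)$ is slow. Feasibility gives $\mathbb E[X]\ge17\kappa_{\rm f}/4$. Slow service times are at least $T$, so also $\mathbb E[X]\ge1-\kappa_{\rm f}$. Hence $\mathbb E[X]>1/2$. By (2),

$$\frac{C_A+1/2}T\ge\frac32+\frac\Gamma{\mathbb E[X]},\qquad\Gamma=\mathbb E\Big[\frac{X^2}2+X\chi-\frac{3X}2\Big].$$

We show that $\Gamma\ge-9\delta/4$ in each of three cases.

1. *$\kappa_{\rm f}\ge1-\delta$.* Then $\mathbb E[X]>3$, and Jensen's inequality gives $\Gamma\ge0$.
2. *$\kappa_{\rm f}\le\delta$.* The integrand is nonnegative when $\chi=1$ and $Y\ge T$. The complementary event has probability at most $2\delta$, and the integrand is always at least $-9/8$.
3. *$s(T)$ is fast.* Then $\Pr(\chi=1)\le\Pr(Y\ne T)\le\kappa_{\rm f}+\delta$. The function $X^2/2+X\chi-5X/2$ is at least $-25/8$ when $\chi=0$, and at least $-9/8$ when $\chi=1$. Adding $\mathbb E[X]\ge17\kappa_{\rm f}/4$ gives
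$$\Gamma\ge-\tfrac{25}8\kappa_{\rm f}-\tfrac98(\kappa_{\rm f}+\delta)+\tfrac{17}4\kappa_{\rm f}=-\tfrac98\delta.$$

In each case, $C_A\ge3T/2-O(1)$. By Lemma 3, these cases cover every policy when the instance is unsatisfiable.

For any instance, the first two cases cover every single-server policy, and a type-0 server attains $(3T-1)/2$ at no cost. Hence $A_1=3T/2+O(1)$. Taking $T\ge T_0$ large in terms of $\epsilon$ proves the gap.

**Part (b).** Let $f(n)=\mathbb 1\{n\ge2T-2\}$, and apply Lemma 3 with

$$a=T-1,\qquad\delta=T^{-3},\qquad b=\frac1T,\qquad\theta=1-\frac1T.$$

All service times lie in $[T-1,2T-2]$. The number of violating slots between two deliveries is therefore $L+S'-(2T-2)$. Put $e=\mathbb E[L]-(T-1)$ and $e'=\mathbb E[Y]-(T-1)$. Then

$$C_A=\frac{e+e'}{T-1+e},\qquad e\ge e'\ge1-\kappa_{\rm f}.$$

If the instance is satisfiable, take $\tau_1=1$. The policy is feasible, because $C_T\le\theta/(T-1)=b$. Moreover,

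$$e=e'\le(1-\kappa_{\rm f})+\delta+\delta T\le\frac2T.$$

Hence $C_A\le C:=4/(T(T-1))$.

If the instance is unsatisfiable, every policy has $\kappa_{\rm f}\ge1-\delta$ or $\kappa_{\rm f}\le2/3$. For $s(T)$ slow, this follows from Lemma 3. If $s(T)$ and $s(a)$ are both fast, then $\kappa_{\rm f}=1$. If $s(T)$ is fast and $s(a)$ is slow, then $1-\kappa_{\rm f}\ge\Pr(Y=a)\ge(1-\delta)\kappa_{\rm f}$, so $\kappa_{\rm f}\le2/3$.

When $\kappa_{\rm f}\ge1-\delta$, feasibility gives $\mathbb E[L]\ge T(1-\delta)$, so $e\ge1/3$. When $\kappa_{\rm f}\le2/3$, we again have $e\ge1/3$. Every feasible policy thus has

$$C_A\ge\frac1{3T}=\frac{T-1}{12}\,C.$$

Take $T\ge\max(T_0,12R+1)$.

Both reductions run in polynomial time, which proves NP-hardness. For 3-regular constraint graphs, $n=2m/3$ and $J=6m+3$. The ETH statement therefore follows from the 2-CSP lower bound in Section III-C. ∎
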